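# A Short Convergence Proof for Proximal Minimization with Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Lawphongpanich's convergence theorem for proximal minimization with cutting planes, an algorithm that moves its prox-center at every iteration without testing for descent. The objective is a finite convex function on $R^m$, the feasible set is compact and convex, all cuts are retained, and the proximal parameters are bounded away from zero. The original proof passes to a limiting cutting plane model and treats two cases, according to whether a sufficient decrease occurs finitely or infinitely often. Here, both cases follow from one scalar recursion, whose error term vanishes by the classical cutting plane argument. The conclusion is also stronger: the whole sequence of objective values converges to the optimal value. Under the same assumptions, the recursion also proves convergence of the cutting plane algorithm, with or without line search, and of two bundle methods.

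KEY WORDS: Proximal Minimization, Cutting Planes, Bundle Methods, Convex Programming

## 1. Introduction

This paper concerns cutting plane algorithms for the convex program

$$D:\qquad \mathcal L^*=\mathcal L(u^*)=\min_{u\in U}\mathcal L(u),$$

where $U$ is a nonempty compact convex subset of $R^m$ and

$$\mathcal L(u)=\max_{x\in X}\{f(x)+u\cdot g(x)\}. \tag{1}$$

The maximum in (1) is assumed to be attained for every $u\in R^m$, as it is when $X$ is compact and $f$ and $g$ are continuous. Thus, $\mathcal L$ is a finite convex function on $R^m$ and is therefore continuous. Lagrangian duals with bounded multipliers are the standard example.

Lawphongpanich (1991) proposed solving $D$, for polyhedral $U$, by the iteration

$$u^{k+1}=\arg\min_{u\in U}\Big\{L^k(u)+\frac1{2c_k}\|u-u^k\|^2\Big\},\qquad \liminf_{k\to\infty}c_k>0,$$

where $L^k$ is the maximum of the cuts generated at $u^1,\dots,u^k$. This is the proximal minimization algorithm of Martinet (1970) and Rockafellar (1976) with $L^k$ in place of $\mathcal L$. It is called *proximal minimization with cutting planes* (PMCP), and it also appears in Bertsekas (2015) as the proximal cutting plane method. Unlike the bundle methods (Lemaréchal, 1975, and Wolfe, 1975), it accepts every trial point as the next prox-center, so the values $\mathcal L(u^k)$ need not decrease.

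The main result of Lawphongpanich's report, stated there as Theorems 3 and 5, is that PMCP converges nevertheless. The proof takes $c_k$ constant and singles out the iterations that achieve a sufficient decrease. It uses one lemma and one theorem when there are infinitely many of them. When there are finitely many, it uses another lemma and another theorem, together with the uniform convergence of $L^k$ to a limiting model.

Other related analyses regard a step on the model as an inexact proximal step (see, e.g., Auslender, 1987, and Correa and Lemaréchal, 1993). Ouorou (2020) followed this route for an accelerated version of PMCP. He used optimality conditions to produce approximate subgradients and obtained a bound containing an accumulated sum of errors. Guigues et al. (2017) allowed arbitrary prox-centers, including the latest trial point, but required the weight of the proximal term to vanish, i.e., $c_k\to\infty$.

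The proof below needs no case distinction, limiting model, optimality conditions, subgradient bounds or sums of errors. Its two ingredients are known. The first is that the model error at the trial points tends to zero, which goes back to Cheney and Goldstein (1959) and Kelley (1960). The second is to compare a proximal step with a point on a segment leading to $u^*$. Lawphongpanich (1991) started this segment at the trial point. Here it starts at the prox-center, as in Ruszczyński (2006) and Nesterov (2013). The simplification comes from applying this comparison to the quantity $\phi_k$ in (4), the optimality gap plus the proximal term. This quantity satisfies a recursion whether or not $\mathcal L$ decreases. Apart from elementary calculus, the only outside fact used is the continuity of finite convex functions.

Section 2 states the algorithms, and Section 3 contains the complete proof for PMCP. Section 4 applies the same recursion to the other algorithms in the report, and Section 5 concludes.

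## 2. Description of Algorithms

Let $c_k\in(0,\infty]$ satisfy $\liminf_k c_k>0$, with the convention $1/\infty=0$. Fix a real number $c>0$ such that $c_k\ge c$ for all $k$, and let $\Delta$ be the diameter of $U$. The following scheme is the generic algorithm of Lawphongpanich (1991).

**A GENERIC ALGORITHM**

**Step 1:** Choose $u^1\in U$ and let $x^1$ attain the maximum in (1) at $u^1$. Put $v^1=u^1$ and $k=1$.

**Step 2:** With $L^k(u)=\max_{i\le k}\{f(x^i)+u\cdot g(x^i)\}$, let $u^{k+1}$ solve the master problem

$$\min_{u\in U}\Big\{L^k(u)+\frac1{2c_k}\|u-v^k\|^2\Big\}.$$

Stop if $v^k$ is also a solution and $L^k(v^k)=\mathcal L(v^k)$.

**Step 3:** Let $x^{k+1}$ attain the maximum in (1) at $u^{k+1}$.

**Step 4:** Choose the next prox-center $v^{k+1}\in U$, increase $k$ by one and go to Step 2.

The analysis uses only three properties of the model, all immediate from (1) and Steps 1 and 3:

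$$L^k\text{ is convex},\qquad L^k\le\mathcal L\ \text{ on }R^m,\qquad L^k(u^i)=\mathcal L(u^i)\ \text{ for }i\le k. \tag{2}$$

The choices of $c_k$ and $v^{k+1}$ distinguish four algorithms.

**Proximal minimization with cutting planes (PMCP):** Here $c_k<\infty$ and $v^{k+1}=u^{k+1}$.

**The cutting plane algorithm (CP):** Here $c_k=\infty$ and $v^{k+1}=u^{k+1}$.

**The cutting plane algorithm with line search (CPLS):** Here $c_k=\infty$, and $v^{k+1}$ minimizes $\mathcal L$ over the points $v^k+\lambda(u^{k+1}-v^k)$, $\lambda\ge0$, that lie in $U$ (Hearn and Lawphongpanich, 1989).

**The bundle methods (PMSB):** Here $c_k<\infty$. The center moves to $v^{k+1}=u^{k+1}$ (a serious step) if $\mathcal L(u^{k+1})+\mu\delta_k\le\mathcal L(v^k)$, and otherwise $v^{k+1}=v^k$ (a null step). The constant $\mu$ lies in $(0,1)$, and the two versions use

$$\text{(a)}\ \ \delta_k=\frac1{2c_k}\|u^{k+1}-v^k\|^2,\qquad\qquad\text{(b)}\ \ \delta_k=L^k(v^k)-L^k(u^{k+1}).$$

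The equality $L^k(v^k)=\mathcal L(v^k)$ has been added to the report's stopping test for the sake of CPLS. In the other algorithms it holds automatically, because $v^k$ is one of $u^1,\dots,u^k$. In particular, PMCP stops exactly when $u^{k+1}=u^k$.

## 3. Convergence of PMCP

For any $t\in(0,1)$, the point $w=(1-t)v^k+tu^*$ is feasible for the master problem, and $\|w-v^k\|\le t\Delta$. Since $L^k(w)\le\mathcal L(w)$ and $\mathcal L$ is convex, comparing $u^{k+1}$ with $w$ gives

$$L^k(u^{k+1})+\frac1{2c_k}\|u^{k+1}-v^k\|^2\ \le\ (1-t)\mathcal L(v^k)+t\mathcal L^*+\frac{t^2\Delta^2}{2c}. \tag{3}$$

This inequality first settles the case of a finite run.

**Theorem 1.** *If the generic algorithm stops at iteration $k$, then $v^k$ solves $D$.*

**Proof:** The left side of (3) is the optimal value of the master problem, which equals $\mathcal L(v^k)$ by the stopping test. Hence $\mathcal L(v^k)-\mathcal L^*\le t\Delta^2/(2c)$. Let $t\to0$. □

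For an infinite run, define the nonnegative numbers

$$e_k=\mathcal L(u^{k+1})-L^k(u^{k+1}),\qquad \phi_k=\mathcal L(u^{k+1})-\mathcal L^*+\frac1{2c_k}\|u^{k+1}-v^k\|^2. \tag{4}$$

In this notation, (3) reads

$$\phi_k\ \le\ (1-t)\big(\mathcal L(v^k)-\mathcal L^*\big)+\frac{t^2\Delta^2}{2c}+e_k. \tag{5}$$

**Lemma 2.** *In any infinite run of the generic algorithm, $e_k\to0$.*

**Proof:** Since $U$ is compact, there is an infinite index set $K$ along which $e_k$ tends to its upper limit and $u^{k+1}$ converges. For consecutive elements $j<k$ of $K$, write $a=u^{j+1}$ and $b=u^{k+1}$. By (2),

$$2\mathcal L(a)=2L^k(a)\le L^k(b)+\mathcal L(2a-b),$$

so that

$$e_k\le\mathcal L(b)-2\mathcal L(a)+\mathcal L(2a-b).$$

Along $K$, the points $a$, $b$ and $2a-b$ have the same limit. By continuity of $\mathcal L$, the right side tends to zero. □

**Theorem 3.** *In any infinite run of PMCP with $\liminf_k c_k>0$, $\phi_k\to0$. Consequently, $\mathcal L(u^k)\to\mathcal L^*$ and every limit point of $\{u^k\}$ solves $D$.*

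**Proof:** Since $v^k=u^k$, (4) gives $\mathcal L(v^k)-\mathcal L^*\le\phi_{k-1}$ for $k\ge2$. So, by (5),

$$\phi_k\ \le\ (1-t)\phi_{k-1}+\frac{t^2\Delta^2}{2c}+e_k. \tag{6}$$

Let $\phi=\limsup_k\phi_k$, which is finite because $U$ is compact and $c_k\ge c$. Taking upper limits in (6) and using Lemma 2 yields $\phi\le(1-t)\phi+t^2\Delta^2/(2c)$, that is, $\phi\le t\Delta^2/(2c)$. Letting $t\to0$ shows that $\phi=0$. The other claims follow from $0\le\mathcal L(u^{k+1})-\mathcal L^*\le\phi_k$ and the continuity of $\mathcal L$. □

It remains to recover the result in its original form. Fix $\mu\in(0,1)$, let $z^1=\mathcal L(u^1)$, and let

$$z^{k+1}=\begin{cases}\mathcal L(u^{k+1})&\text{if }\ \mathcal L(u^{k+1})+\frac{\mu}{2c_k}\|u^{k+1}-u^k\|^2\le z^k,\\[2pt] z^k&\text{otherwise.}\end{cases}$$

Put $\mathcal K=\{k:z^{k+1}=\mathcal L(u^{k+1})\}$. When $\mathcal K$ is finite, let $\ell=1+\max\mathcal K$, with $\ell=1$ if $\mathcal K$ is empty.

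**Corollary 4** (Theorems 3 and 5 of Lawphongpanich, 1991). *Consider an infinite run of PMCP with $\liminf_k c_k>0$. If $\mathcal K$ is infinite, then every limit point of $\{u^k\}_{k\in\mathcal K}$ solves $D$. If $\mathcal K$ is finite, then $u^\ell$ solves $D$.*

**Proof:** The first claim is contained in Theorem 3. In the second, the test defining $z^{k+1}$ fails for every $k\ge\ell$. So,

$$\mathcal L(u^\ell)=z^\ell=z^k<\mathcal L(u^{k+1})+\frac{\mu}{2c_k}\|u^{k+1}-u^k\|^2\le\mathcal L^*+\phi_k\qquad\forall\,k\ge\ell.$$

Let $k\to\infty$. □

## 4. Bundle Methods and Linear Master Problems

The proof of Theorem 3 used the rule $v^{k+1}=u^{k+1}$ only to bound the optimality gap at the new center by $\phi_k$. A similar bound holds for the other algorithms.

**Theorem 5.** *In any infinite run of CP, CPLS or either version of PMSB with $\liminf_k c_k>0$, both $\mathcal L(u^k)$ and $\mathcal L(v^k)$ converge to $\mathcal L^*$. Consequently, every limit point of $\{u^k\}$ or $\{v^k\}$ solves $D$.*

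**Proof:** First, with $\beta=\mu/(1-\mu)$ for PMSB and $\beta=0$ otherwise,

$$\mathcal L(v^{k+1})-\mathcal L^*\le\phi_k+\beta e_k\qquad\forall\,k. \tag{7}$$

This is clear for CP, for CPLS and for serious steps, since then $\mathcal L(v^{k+1})\le\mathcal L(u^{k+1})$. At a null step,

$$\mathcal L(v^{k+1})=\mathcal L(v^k)<\mathcal L(u^{k+1})+\mu\delta_k.$$

In version (a), the right side is at most $\mathcal L^*+\phi_k$. In version (b), (2) gives $\delta_k\le\mathcal L(v^k)-\mathcal L(u^{k+1})+e_k$. Substituting and rearranging yields $\mathcal L(v^k)<\mathcal L(u^{k+1})+\beta e_k$. This proves (7).

Combining (5) and (7) gives (6) with $e_k+\beta e_{k-1}$ in place of $e_k$. This error still tends to zero by Lemma 2, so $\phi_k\to0$ exactly as in Theorem 3. The claims now follow from (4), (7) and the continuity of $\mathcal L$. □

For version (a) of PMSB, this contains Theorems 7 and 8 of Lawphongpanich (1991). If there are infinitely many serious steps, every limit point of the centers solves $D$. If there are finitely many, $\{v^k\}$ is eventually constant, and so the last center solves $D$.

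## 5. Conclusion

This paper derives the convergence of PMCP from the recursion (6) and the fact that its error term vanishes. The argument covers variable parameters $c_k$ bounded away from zero and any compact convex $U$. It shows that all limit points are optimal, including those reached outside the iterations with sufficient decrease. With one extra error term, it also covers the other three algorithms derived from the generic scheme.

The argument relies on the compactness of $U$ and on retaining all cuts. No rate of convergence is claimed, and convergence of the iterates to a single point follows from these results only when $D$ has a unique solution.
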